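# On the number of convex fixed-points in GKB-FP: sharp bounds for discrete ill-posed problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The GKB-FP algorithm of Bazán and Borges takes as Tikhonov parameter a convex fixed-point of $\|r_\lambda^{(k)}\|_2/\|f_\lambda^{(k)}\|_2$, where $f_\lambda^{(k)}$ is the regularized solution in a $k$-dimensional Krylov subspace and $r_\lambda^{(k)}$ is its residual. We determine how many such points there can be, for standard-form regularization in exact arithmetic. A problem with condition number at most $\kappa$ can have $\nu\ge2$ convex fixed-points if and only if $\kappa/(1+\kappa)>\cos(\pi/(2\nu+1))$. We also find the exact threshold for fixed-points of prescribed depth, which is attained by Zolotarev's rational functions. Gaussian white noise reduces the count drastically. If $W$ is the expected squared norm of the data divided by the noise variance, then for each $k$ the expected number of convex fixed-points is at most $(1+o(1))\log^2W/(4\pi^2)$ as $W\to\infty$, uniformly in the matrix, the exact solution and $k$. Explicit examples show that the constant $1/(4\pi^2)$ is best possible.

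**Keywords** Tikhonov regularization · L-curve · Golub–Kahan bidiagonalization · Zolotarev functions

**Mathematics Subject Classification** 65F22 · 65F10 · 41A20

## 1 Introduction

We consider discrete ill-posed problems
$$\min_{f\in\mathbb R^n}\|g-Af\|,\qquad A\in\mathbb R^{m\times n}\ (m\ge n),\quad A^Tg\neq0,\tag{1.1}$$
where $\|\cdot\|$ is the 2-norm and $g=Af^{\rm exact}+e$ contains noise $e$. The Tikhonov solution $f_\lambda$ minimizes
$$\|g-Af\|^2+\lambda^2\|f\|^2,\tag{1.2}$$
and has residual $r_\lambda=g-Af_\lambda$.

When $\|e\|$ is unknown, $\lambda$ is often taken at a corner of the L-curve [10], or at a local minimizer of $\|r_\lambda\|\|f_\lambda\|$ as proposed by Regińska [20]. Bazán [2] computes these minimizers as fixed-points of $\phi(\lambda)=\|r_\lambda\|/\|f_\lambda\|$. They are the *convex* fixed-points, that is, those near which the L-curve is convex [4]. For large problems, the GKB-FP algorithm of Bazán and Borges [3] applies the same iteration to the functions $\phi^{(k)}$ obtained after $k$ steps of Golub–Kahan bidiagonalization (GKB).

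Theorem 4.1 of [3] gives a condition under which $\phi^{(k)}$ has at least one convex fixed-point. There may be several, as Sect. 3.1 of that paper shows for a noisy test problem, and the computed solution then depends on the initial guess. This is the reason for the selection rule of [4]. Other work on these methods concerns the accuracy of the chosen parameter [9, 22] or quadrature bounds for the projected functionals [5, 8]. For the related quasi-optimality function, Raus and Hämarik [19] count local minimizers numerically and discard the shallow ones. For the number $\nu_k$ of convex fixed-points of $\phi^{(k)}$, we know of no earlier bound beyond the degree count $\nu_k\le k$.

In this paper we find how far the existence theorem of [3] can be strengthened towards uniqueness. Our first result is the least condition number at which $\nu$ convex fixed-points of a given depth can occur. It implies that a bound $\operatorname{cond}(A)\le\kappa$ guarantees $\nu_k\le1$ exactly when $\kappa\le2+\sqrt5$, and that the largest possible count is asymptotic to $\pi\sqrt{\kappa/8}$.

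Our second result does not involve the condition number. Let $e\sim N(0,\eta^2I_m)$, let $\mathrm{NL}=\sqrt m\,\eta/\|Af^{\rm exact}\|$ be the noise level, and put
$$W=\mathbb E\|g\|^2/\eta^2=m(1+\mathrm{NL}^{-2}),\qquad L=\log W.\tag{1.3}$$
We prove that, as $W\to\infty$,
$$\sup_{A,\,f^{\rm exact},\,k}\mathbb E\,\nu_k=\frac{L^2}{4\pi^2}+O(L\log^2L).\tag{1.4}$$
The supremum is taken with $m$ and $W$ fixed. The upper bound holds for all $m$, and the lower bound for $m\ge L^2$.

The paper is organized as follows. Section 2 describes the fixed-points as zeros of a bounded analytic function. Section 3 treats the condition number. The upper bound in (1.4) is proved in Sect. 4, and the examples that attain it are constructed in Sect. 5. Section 6 contains conclusions.

## 2 Golub–Kahan bidiagonalization and convex fixed-points

We assume exact arithmetic. Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme positive singular values of $A$, and let $\operatorname{cond}(A)=\sigma_{\max}/\sigma_{\min}$. Let $f_\lambda^{(k)}$ minimize (1.2) over
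$$\mathcal K_k=\operatorname{span}\{A^Tg,\dots,(A^TA)^{k-1}A^Tg\}.$$
Denote its residual by $r_\lambda^{(k)}$ and the minimum value by $J_k$, and put $\phi^{(k)}=\|r_\lambda^{(k)}\|/\|f_\lambda^{(k)}\|$. This is the function $\phi_1^{(k)}$ of [3]. The spaces $\mathcal K_k$ stop growing at some dimension $d\le n$, and $\phi^{(k)}=\phi$ for $k\ge d$. We may therefore assume $k\le d$, and all results include the unprojected problem.

Let $\theta_1<\dots<\theta_k$ be the singular values of the bidiagonal matrix $B_k$ produced by GKB. They lie in $[\sigma_{\min},\sigma_{\max}]$. The SVD of $B_k$ gives
$$F_k(\lambda):=\frac{J_k}{\lambda}=\frac{\rho_k}{\lambda}+\sum_{j=1}^k\frac{c_j\lambda}{\lambda^2+\theta_j^2},\qquad c_j>0,\tag{2.1}$$
where $\rho_k\ge0$ is the squared LSQR residual norm. Thus $\rho_k\le J_k\le\|g\|^2$. Conversely, every function of the form (2.1) comes from a $(k+1)\times k$ problem: append a zero row to $\operatorname{diag}(\theta_j)$ and take $g=(\sqrt{c_1},\dots,\sqrt{c_k},\sqrt{\rho_k})^T$.

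Throughout, $t=\log\lambda$ and $s=\lambda^2$. Since $dJ_k/dt=2s\|f_\lambda^{(k)}\|^2$, we have
$$H_k(t):=\frac{d\log F_k}{dt}=\frac{\lambda^2-\phi^{(k)}(\lambda)^2}{\lambda^2+\phi^{(k)}(\lambda)^2},\qquad \frac{d\log J_k}{dt}=1+H_k.\tag{2.2}$$
So the fixed-points correspond to the zeros of $H_k$, and at each of them $F_k=2\|r_\lambda^{(k)}\|\|f_\lambda^{(k)}\|$. This use of the minimum value of (1.2) appears in [12].

The projected L-curve has slope $-(\phi^{(k)}/\lambda)^2=(H_k-1)/(H_k+1)$. Hence a fixed-point is convex exactly when $H_k$ passes there from negative to positive values, that is, when it is a local minimizer of $F_k$. Since $F_k\to0$ as $\lambda\to\infty$, each minimizer is followed by a maximizer, so $H_k$ has at least $2\nu_k$ zeros.

We shall need the following properties of $H_k$.

**Lemma 2.1**

*(a) There are numbers $0\le\zeta_1<\theta_1<\zeta_2<\dots<\zeta_k<\theta_k$ such that*
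$$H_k(t)=\frac12\int_{\mathbb R}\xi(y)\operatorname{sech}^2(t-y)\,dy,\tag{2.3}$$
*where $\xi=1$ on the intervals $(\log\zeta_j,\log\theta_j)$ and $\xi=-1$ elsewhere.*

*(b) For real $t$, $|H_k'(t)|\le1$. In the strip $|\operatorname{Im}t|<\pi/2$, $H_k$ is analytic and $|H_k(t)|\le1/\cos(\operatorname{Im}t)$.*

*(c) At most one fixed-point of $\phi^{(k)}$ lies outside $[\sigma_{\min}/3,\sigma_{\max}]$.*

*Proof* As a function of $s$, $F_k/\lambda$ has positive residues, so its zeros and poles interlace. Thus $F_k$ is a multiple of $\lambda^{-1}\prod_j(s+\zeta_j^2)/(s+\theta_j^2)$, with $\zeta_1=0$ if $\rho_k=0$. The $t$-derivative of $\log(s+\exp 2y)$ is $1+\tanh(t-y)$, and (a) follows.

By (2.1), $F_k$ is a nonnegative combination of $\exp(-t)$ and the functions $\operatorname{sech}(t-\log\theta_j)$. Each term $h$ satisfies $h'=uh$ and $h''=(2u^2-1)h$, with $u=-1$ or $u=-\tanh(t-\log\theta_j)$. Writing $\langle\cdot\rangle$ for the average weighted by the terms, we get $H_k=\langle u\rangle$ and $H_k'=2\langle u^2\rangle-1-\langle u\rangle^2\in[-1,1]$. Moreover, $F_k$ maps the half-plane $\operatorname{Re}\lambda>0$ into itself. The Schwarz–Pick lemma gives $|dF_k/d\lambda|\le\operatorname{Re}F_k/\operatorname{Re}\lambda$, which completes (b).

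For $\lambda>\sigma_{\max}$ every $u$ is negative. For $\lambda<\sigma_{\min}/3$ every $u^2$ exceeds $1/2$, so $F_k$ is strictly convex in $t$. This proves (c). □

## 3 Worst-case analysis

Let $R>1$. We say that $\phi^{(k)}$ has $\nu$ convex fixed-points *of depth $R$* if it has fixed-points $\lambda_1<\dots<\lambda_{2\nu}$ such that those of odd index are convex, and the value of $\|r_\lambda^{(k)}\|\|f_\lambda^{(k)}\|$ at each point of even index is at least $R$ times its value at the neighbours in the list. If $\nu_k\ge\nu$, this holds for some $R>1$.

### 3.1 Brief review of Zolotarev's functions

Let $N=2\nu+1$, let $K$ be the complete elliptic integral of the first kind, and let $\operatorname{sc}=\operatorname{sn}/\operatorname{cn}$. For a modulus $\ell\in(0,1)$ write $\ell'=\sqrt{1-\ell^2}$. Zolotarev's function is
$$Z(\lambda)=\lambda\prod_{j=1}^{\nu}\frac{\lambda^2+a_{2j}^2}{\lambda^2+a_{2j-1}^2},\qquad a_j=\ell\operatorname{sc}\!\Big(\frac{jK(\ell')}N;\ell'\Big).\tag{3.1}$$
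We use two classical facts [1, 7, 15]. First, $Z$ takes its minimum and maximum over $[\ell,1]$ alternately at $2\nu+2$ points, including the endpoints. The ratio $\tilde\ell$ of the minimum to the maximum satisfies
$$K(\tilde\ell)/K(\tilde\ell')=N\,K(\ell)/K(\ell').\tag{3.2}$$
Second, by the alternation theorem, every odd rational function of type $(2\nu+1,2\nu)$ that is positive on $[\ell,1]$ and equioscillates there at $2\nu+2$ points is a multiple of $Z$.

Given $R>1$, let $\ell$ be the unique solution of (3.2) with $\tilde\ell=1/R$, and define
$$\kappa_\nu(R)=\frac{a_{2\nu}}{a_2}=\frac{\operatorname{sc}(2\nu K(\ell')/N;\ell')}{\operatorname{sc}(2K(\ell')/N;\ell')}.\tag{3.3}$$

### 3.2 The exact threshold

We first reduce an arbitrary problem to one with $\nu$ singular values, by the method of Markov's moment problem [14]. For $y=(y_1<\dots<y_{2\nu})$, let $\xi_y$ be the $\pm1$-valued function that equals $-1$ near $-\infty$ and changes sign at the $y_i$. Its transform (2.3) is
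$$T_y(t)=-1+\sum_{i=1}^{2\nu}(-1)^{i-1}\tanh(t-y_i).$$
This is a rational function of $s$ of degree $2\nu$, and $|T_y|\le1$.

The kernel $\operatorname{sech}^2(t-y)$ is strictly totally positive. Indeed, with $x=\exp 2y$ it equals $4sx\int_0^\infty \exp(-sr)\exp(-xr)\,r\,dr$, and the composition formula [13] applies. Consequently, for any $q$ distinct translates of $\operatorname{sech}^2$ and any $q-1$ distinct points, there is a nonzero combination of the translates, unique up to a factor, that vanishes at these points. It changes sign at each of them and has no other zeros.

**Lemma 3.1** *Let $t_1<\dots<t_{2\nu}$ be zeros of $H_k$. Then there is a $y$ such that $T_y$ vanishes at every $t_j$, $|H_k|\le|T_y|$ on $\mathbb R$, and $\log\theta_1\le y_2\le y_{2\nu}\le\log\theta_k$.*

*Proof* Put $h_j=\operatorname{sech}^2(t_j-\cdot)$. By the Hobby–Rice theorem [11], some $\pm1$-valued function with $r\le2\nu$ sign changes is orthogonal to these $2\nu$ integrable functions. Its transform is a nonzero rational function of $s$ of degree at most $r$ that vanishes at every $t_j$. Hence $r=2\nu$, and the function is $\pm\xi_y$ for some $y$.

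For $t\notin\{t_j\}$, subtract from $\operatorname{sech}^2(t-\cdot)$ the combination of the $h_j$ that interpolates it at the $y_i$. The difference $p$ has the sign of $\xi_y$ or of $-\xi_y$. Both $\xi$ and $\xi_y$ are orthogonal to the $h_j$, so
$$2|H_k(t)|=\Big|\int\xi p\Big|\le\int|p|=2|T_y(t)|.$$

The $y_i$ cut the line into $2\nu+1$ intervals. Suppose that $\xi=\xi_y$ almost everywhere on one of them. Take a combination $p$ of the $h_j$ that vanishes, with a change of sign, exactly at those $y_i$ that are not endpoints of this interval. Then $(\xi_y-\xi)p$ has one sign and integral zero. So $\xi=\xi_y$ almost everywhere, which gives $\log\theta_1=y_2$ and $\log\theta_k=y_{2\nu}$.

Otherwise $\xi$ differs from $\xi_y$ on part of every interval. The first interval gives $\log\zeta_1<y_1$, the second then gives $\log\theta_1<y_2$, and the last gives $\log\theta_k>y_{2\nu}$. □

Let $\mathcal Y$ be the set of $y$ for which $T_y$ has $2\nu$ distinct real zeros $t_1<\dots<t_{2\nu}$. These zeros are simple, so $\mathcal Y$ is open and the functions
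$$\delta_j(y)=\int_{t_j}^{t_{j+1}}|T_y(t)|\,dt,\qquad1\le j<2\nu,$$
are smooth. We now use the $\delta_j$ as coordinates, in the spirit of [6].

**Lemma 3.2** *If $y\in\mathcal Y$ and $\delta_j(y)\ge\log R$ for all $j$, then $y_{2\nu}-y_2\ge\log\kappa_\nu(R)$. The inequality is strict if $\nu\ge2$ and some $\delta_j(y)>\log R$.*

*Proof* On $(t_j,t_{j+1})$ the sign of $T_y$ is $(-1)^{j-1}$. Along any smooth path in $\mathcal Y$ we therefore have
$$(-1)^{j-1}\dot\delta_j=\sum_l(-1)^lS_{jl}\,\dot y_l,\qquad S_{jl}=\int_{t_j}^{t_{j+1}}\operatorname{sech}^2(t-y_l)\,dt.$$
All minors of $S$ are positive. The $\delta_j$ are invariant under translation of $y$, so for any fixed $i<2\nu$ we may replace $\dot y_l$ by $\dot y_l-\dot y_i$. This removes column $i$ and leaves a square matrix whose inverse has strict checkerboard signs. Row $i$ of that inverse gives
$$\dot y_{i+1}-\dot y_i=\sum_j\alpha_{ij}\dot\delta_j,\qquad\alpha_{ij}>0.\tag{3.4}$$
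In particular, with the normalization $y_1=0$, the map $y\mapsto\delta$ is a local diffeomorphism.

Move $\delta$ along the segment from $\delta(y)$ to $(\log R,\dots,\log R)$, and lift this path to $\mathcal Y$. By (3.4) all gaps $y_{i+1}-y_i$ decrease, strictly unless the segment is a point. So the lift has a limit $y^*$ at the end of its interval of existence. The zeros $t_j$ remain bounded, because $T_y\to-1$ as $|t|\to\infty$, uniformly for bounded $y$. They remain separated, because $t_{j+1}-t_j\ge\delta_j\ge\log R$. Hence $T_{y^*}$ has $2\nu$ distinct zeros. No gap has closed, since two terms would then cancel and lower the degree. Thus $y^*\in\mathcal Y$, and the lift extends over the whole segment.

At its endpoint $y^*$, the function
$$F(\lambda)=\frac1\lambda\prod_{j=1}^\nu\frac{\lambda^2+\exp 2y^*_{2j-1}}{\lambda^2+\exp 2y^*_{2j}}$$
satisfies $d\log F/dt=T_{y^*}$. Its $\nu$ local minima are equal, and its $\nu$ local maxima are $R$ times as large. Since $1/F$ runs from $0$ to $\infty$, it equioscillates at $2\nu+2$ points of some interval, with ratio $1/R$. After rescaling $\lambda$ it is therefore a multiple of $Z$, and $y^*_{2\nu}-y^*_2=\log\kappa_\nu(R)$. □

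**Theorem 3.3** *Let $\nu\ge1$ and $R>1$. If some $\phi^{(k)}$ has $\nu$ convex fixed-points of depth $R$, then*
$$\operatorname{cond}(A)\ge\operatorname{cond}(B_k)\ge\kappa_\nu(R).$$
*Equality holds for a problem of size $(\nu+1)\times\nu$ with $k=\nu$.*

*Proof* Apply Lemma 3.1 with $t_j=\log\lambda_j$. By (2.2),
$$\delta_j(y)\ge|\log F_k(\lambda_{j+1})-\log F_k(\lambda_j)|\ge\log R.$$
Lemma 3.2 then gives $\theta_k/\theta_1\ge\exp(y_{2\nu}-y_2)\ge\kappa_\nu(R)$.

Conversely, the $a_j$ increase with $j$, so $1/Z$ has a partial fraction expansion (2.1) with positive coefficients and $\theta_j=a_{2j}$. The corresponding problem has $\nu$ convex fixed-points of depth $R$. □

**Corollary 3.4** *Let $\nu\ge2$. There is a problem with $\operatorname{cond}(A)\le\kappa$ and $\nu_k\ge\nu$ for some $k$ if and only if*
$$\kappa>\frac{\cos(\pi/N)}{1-\cos(\pi/N)},\qquad N=2\nu+1.\tag{3.5}$$

*Proof* Lemma 3.2, applied to the extremal problems, shows that $\kappa_\nu(R)$ is strictly increasing in $R$. As $R\to1$ we have $\ell'\to0$, so $K(\ell')\to\pi/2$ and $\operatorname{sc}\to\tan$. The infimum of (3.3) is thus $\tan(\nu\pi/N)/\tan(\pi/N)$, which equals the right-hand side of (3.5). It is not attained. □

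Table 1 lists some thresholds. The first is $2+\sqrt5$, and they grow like $8\nu^2/\pi^2$.

**Table 1** Condition number that must be exceeded for $\nu$ convex fixed-points

| $\nu$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| Threshold (3.5) | 4.236 | 9.098 | 15.58 | 23.69 | 88.53 |

## 4 Analysis for white noise

For the condition numbers typical of ill-posed problems, Corollary 3.4 allows an enormous number of fixed-points. We now show that random noise removes nearly all of them.

Scaling $g$ does not change $\phi^{(k)}$, so we take $\eta=1$. We work in an eigenbasis of $AA^T$, with eigenvalues $x_1\le\dots\le x_m$. Then $g_i=\bar g_i+e_i$, where the $e_i$ are independent standard normal variables. Almost surely no $g_i$ vanishes, and $d$ is the number of distinct positive $x_i$. We fix $k\le d$ and write $J,H,\rho$ for $J_k,H_k,\rho_k$. The unprojected minimum is
$$J_n=\sum_i\omega_ig_i^2\le J,\qquad\omega_i=\frac{s}{x_i+s}.$$
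The letter $C$ denotes absolute constants, and $W$ is assumed to exceed an absolute constant $W_0$.

### 4.1 A direction in which $H$ decreases

Put $v_i=g_i/(x_i+s)$. Let $\partial_t$ denote differentiation at fixed $g$, and let
$$D=\partial_t+2\sum_i\omega_ig_i\,\partial_{g_i}$$
denote differentiation in $t$ at fixed $v$. The Krylov subspace depends on the noise, but the next estimate is uniform in $k$.

**Lemma 4.1** *If no $g_i$ vanishes, then*
$$|DH+1-H^2|\le C\rho/J,\qquad|DJ|\le CJ,\qquad|D\rho|\le4\rho.$$

*Proof* Write $f=q(A^TA)A^Tg$ with $\deg q<k$, and put $p(x)=1-(x+s)q(x)$. Completing the square in (1.2) gives $J=J_n+\Delta$, where
$$\Delta=\min_{\deg p\le k,\ p(-s)=1}\ \sum_i\frac{g_i^2x_i\,p(x_i)^2}{x_i+s}.$$
The minimizer is orthogonal to all polynomials of degree less than $k$ for the weights $g_i^2x_i$. It is therefore $p_k(x)/p_k(-s)$, where $p_k(x)=\prod_j(x-\theta_j^2)$ depends smoothly on $g$ and does not depend on $s$. Likewise $\rho=\sum_ig_i^2p_k(x_i)^2/p_k(0)^2$.

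Since $p_k$ is a minimizer for every $t$, it may be held fixed when computing $D\rho$, $D\Delta$ and $D\partial_t\Delta$. As $Dg_i^2=4\omega_ig_i^2$, this already gives $|D\rho|\le4\rho$.

Let $\gamma=4\sum_js/(\theta_j^2+s)$ and $b_i=2\omega_i+\gamma$, so that $0\le\partial_tb_i\le2b_i$. With $p_k$ fixed, the $i$th term $\Delta_i$ of $\Delta$ satisfies $\partial_t\Delta_i=-b_i\Delta_i$ and $D\Delta_i=(4\omega_i-b_i)\Delta_i$. Also
$$\Delta\le\rho\,\frac{p_k(0)^2}{p_k(-s)^2}=\rho\prod_j\Big(1-\frac s{\theta_j^2+s}\Big)^2\le\rho\exp(-\gamma/2).$$
Hence each of $\Delta$, $\partial_t\Delta$, $D\Delta$ and $D\partial_t\Delta$ is bounded in modulus by $C(1+\gamma)^2\rho\exp(-\gamma/2)\le C\rho$.

Now $J_n=P+Q$ with $P=s\sum x_iv_i^2$ and $Q=s^2\sum v_i^2$. We have $\partial_tJ_n=2P$, $DP=2P$ and $DQ=4Q$. By (2.2), $HJ=P-Q+\partial_t\Delta-\Delta$. Therefore
$$DJ=2P+4Q+O(\rho)=(3-H)J+O(\rho),$$
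$$D(HJ)=2P-4Q+O(\rho)=(3H-1)J+O(\rho).$$
The remaining assertions follow from $J\,DH=D(HJ)-H\,DJ$ and $\rho\le J$. □

We can thus fix an absolute constant $c_0\in(0,1/2)$ such that
$$DH\le-\tfrac12\quad\text{whenever }|H|\le\tfrac12\text{ and }\rho\le2c_0J.\tag{4.1}$$

Let $I=[\log(\sigma_{\min}/(3L)),\log(L\sigma_{\max})]$. On $I$ we have $g_1^2/(10L^2)\le J\le\|g\|^2$, so (2.2) gives
$$\int_I(1+H)\,dt\le\Lambda:=\log\frac{10L^2\|g\|^2}{g_1^2},\qquad\mathbb E\Lambda^2\le CL^2.\tag{4.2}$$
The moment bound holds because $\log^2(3+x)$ is concave for $x\ge0$ and the density of $g_1$ is less than one.

The next lemma says that $|H|$ is rarely much smaller than $(1+J)^{-1/2}$. The method of proof, integration by parts in a direction of monotonicity, is borrowed from Wegner's estimate [23].

**Lemma 4.2** *Let $Y=H\sqrt{1+J}$. Let $\psi=|Y|^{-1/2}$ where $|Y|\le1/2$ and $\rho\le c_0J$, and let $\psi=0$ elsewhere. Then $\mathcal I=\int_I\psi\,dt$ satisfies $\mathbb E\,\mathcal I\le CL^{3/2}$.*

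*Proof* Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,c_0]$ and to $0$ on $[2c_0,\infty)$. Put
$$\Theta(z)=\int_{-\infty}^z|u|^{-1/2}\mathbf 1_{\{|u|\le1/2\}}\,du,\qquad\Phi=\frac{\chi(\rho/J)\,\Theta(Y)}{\sqrt{1+J}}.$$
With $a=D\log\sqrt{1+J}$, we have
$$D\Phi=\chi\,\Theta'(Y)(DH+aH)+\frac{\Theta(Y)(D\chi-a\chi)}{\sqrt{1+J}}.$$
By Lemma 4.1, $a$ and $D\chi$ are bounded. Also $\Theta'(Y)|H|\le1$. Both $\Theta(Y)$ and $\Theta'(Y)$ vanish unless $1+H\ge1/2$. Together with (4.1), this gives
$$\tfrac12\psi\le-D\Phi+C(1+H),\qquad0\le\Phi\le\frac{C(1+H)}{\sqrt{1+J}}.\tag{4.3}$$

For each $t$, the vector $v$ has density $w(v,t)=\prod_i(x_i+s)\exp(-e_i^2/2)/\sqrt{2\pi}$, where $e_i=(x_i+s)v_i-\bar g_i$. It satisfies
$$Dw=-2Xw,\qquad X=\sum_i\omega_i(g_ie_i-1).$$
For fixed $v$, the function $Y$ is analytic in $t$, with simple zeros where $\rho\le2c_0J$, so $\Phi$ is absolutely continuous. Multiply the first inequality in (4.3) by $w$, integrate by parts over $I$, and then integrate over $v$. The boundary term is at most $C$, and we obtain
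$$\mathbb E\,\mathcal I\le C+C\,\mathbb E\int_I(1+H)\Big(1+\frac{|X|}{\sqrt{1+J}}\Big)dt.\tag{4.4}$$

To bound $X$ for all $t$ at once, put
$$M_l=\sum_{i\le l}(g_ie_i-1),\qquad V_l=\sum_{i\le l}g_i^2,\qquad\Xi=\max_l\frac{|M_l|}{\sqrt{1+V_l}}.$$
The numbers $\omega_l-\omega_{l+1}$, with $\omega_{m+1}=0$, are nonnegative and have sum at most one. Summation by parts and the Cauchy–Schwarz inequality give
$$|X|\le\Xi\sum_l(\omega_l-\omega_{l+1})\sqrt{1+V_l}\le\Xi\sqrt{1+J_n}\le\Xi\sqrt{1+J}.$$

Since $1\le\mathbb EV_l\le W$, the indices split into at most $CL$ groups on which $2^r\le\mathbb EV_l<2^{r+1}$. Consider a group with first index $l_0$ and last index $l_1$. The increments of $M_l$ are independent and centred, with fourth moments at most $C(\mathbb Eg_i^2)^2$. By Doob's inequality, $\mathbb E\max_{l\le l_1}M_l^4\le C4^r$.

Next, $\mathbb E\exp(-g_i^2/2)=2^{-1/2}\exp(-\bar g_i^2/4)\le\exp(-\mathbb Eg_i^2/4)$. Markov's inequality gives $\mathbb P(V_{l_0}\le\mathbb EV_{l_0}/4)\le\exp(-\mathbb EV_{l_0}/8)$, and so $\mathbb E(1+V_{l_0})^{-2}\le C4^{-r}$.

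By the Cauchy–Schwarz inequality each group contributes at most $C$ to $\mathbb E\,\Xi^2$, whence $\mathbb E\,\Xi^2\le CL$. Now (4.4) and (4.2) yield $\mathbb E\,\mathcal I\le C+C\,\mathbb E[(1+\Xi)\Lambda]\le CL^{3/2}$. □

### 4.2 Counting the fixed-points

A bounded analytic function must be small wherever its zeros are dense. Polyanskiy and Wu [18] use this principle to count the modes of Gaussian mixtures. Here we combine it with (2.2): where $H$ is small, $\log J$ grows at about unit rate, and its total growth is limited by (4.2).

**Theorem 4.3** *Let $A\neq0$ and $f^{\rm exact}$ be arbitrary, let $e\sim N(0,\eta^2I_m)$, and let $W\ge W_0$. For every fixed nonempty set $\mathcal S\subset\{1,\dots,n\}$,*
$$\mathbb E\max_{k\in\mathcal S}\nu_k\le\frac{L^2}{4\pi^2}+CL\big(\log^2L+\log|\mathcal S|\big).\tag{4.5}$$

*Proof* Fix $k\in\mathcal S$. Let $t_1,\dots,t_N$ be the zeros of $H$ in $[\log(\sigma_{\min}/3),\log\sigma_{\max}]$. By Lemma 2.1(c), $2\nu_k\le N+1$.

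Choose $\vartheta\in(0,\pi/2)$ with $\cos\vartheta=1/L$. By Lemma 2.1(b), $|H|\le L$ in the strip $|\operatorname{Im}t|<\vartheta$. The function $\tanh(\pi(t-t_j)/(4\vartheta))$ maps this strip conformally onto the unit disc. Dividing out the zeros one at a time by the Schwarz lemma gives, for real $t$,
$$U(t):=\sum_jG(t-t_j)\le\log\frac L{|H(t)|},\qquad G(u)=\log\coth\frac{\pi|u|}{4\vartheta}.\tag{4.6}$$
We have $\int G=\pi\vartheta$ and $G(u)=2\operatorname{artanh}\exp(-\beta|u|)$, where $\beta=\pi/(2\vartheta)\in[1,2]$. If $\mathcal E\subset I$ is the set of points within distance $\log L$ of some $t_j$, it follows that
$$N\Big(\frac{\pi^2}2-\frac CL\Big)\le\int_{\mathcal E}U\,dt.\tag{4.7}$$

We next bound the size of $\mathcal E$ and of the exceptional set
$$\mathcal B=\{t\in I:\ |H|\le\tfrac12,\ \rho>c_0J\}.$$
If $|H(t)|\le1/2$, then (2.2) and $|H'|\le1$ show that $\log J$ grows by at least $1/16$ on $[t,t+1/4]$. So a set of such points on which $\log J$ varies by at most $z$ is covered by at most $1+16z$ intervals of length $1/4$. Applied to the $t_j$, this gives $|\mathcal E|\le C\Lambda\log L$. On $\mathcal B$ we have $\rho\le J<\rho/c_0$, so $\mathcal B$ is covered by at most $C$ such intervals.

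Put $h=L|\mathcal S|$. Using $\log z\le\log h+z/h$ with $z=|Y|^{-1/2}$ when $|Y|\le1/2$, we find that on $I\setminus\mathcal B$
$$\log\frac1{|H|}\le\Omega:=\frac12\log(1+J)+2\log h+\frac{2\psi}h.\tag{4.8}$$
Moreover, $\log(1/|H|)\le1+(1+H)\log(1/|H|)$ and $(1+H)\,dt=dJ/J$. Since $\int_0^z\log(1+J)\,dJ/J\le\frac12\log^2(1+z)+C$, we obtain from (4.6)
$$\begin{aligned}\int_{\mathcal E\setminus\mathcal B}U\,dt&\le(1+\log L)|\mathcal E|+\int_I(1+H)\,\Omega\,dt\\&\le\tfrac14\log^2(1+\|g\|^2)+C\Lambda(\log^2L+\log h)+4\mathcal I/h.\end{aligned}\tag{4.9}$$

Let $I'$ be one of the intervals covering $\mathcal B$. As $|\mathcal B|\le C$ and $|I|\ge2\log L$, there is a set $I''\subset I\setminus\mathcal B$ of measure one within distance $C$ of $I'$. For $t'\in I''$ and every real $\tau$,
$$\int_{I'}G(t-\tau)\,dt\le C\exp(-\beta|t'-\tau|)\le CG(t'-\tau).$$
Hence $\int_{I'}U\le C\int_{I''}U$. By (4.6) and (4.8),
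$$\int_{\mathcal B}U\,dt\le C\big(\log(1+\|g\|^2)+\log h+\mathcal I/h\big).\tag{4.10}$$

Insert (4.9) and (4.10) into (4.7). In the resulting upper bound only $\mathcal I$ depends on $k$. Replace it by its sum over $k\in\mathcal S$, whose expectation is at most $ChL^{1/2}$ by Lemma 4.2. Finally, $\mathbb E\Lambda\le CL$, and concavity gives $\mathbb E\log^2(1+\|g\|^2)\le\log^2(3+W)\le L^2+C$. Thus the expected maximum of $N$ is at most $L^2/(2\pi^2)+CL(\log^2L+\log|\mathcal S|)$, and (4.5) follows. □

Taking a single index gives the upper bound in (1.4). Since $n\le m\le W$, taking all indices gives $\mathbb E\max_k\nu_k\le CL^2$. This last bound applies to the iteration at which GKB-FP stops, whatever the stopping criterion.

## 5 Examples that attain the bound

The construction uses a quotient of the kind introduced by Newman [16] to approximate $|x|$. Its nodes have the tapered exponential spacing described by Trefethen, Nakatsukasa and Weideman [21], which keeps every oscillation of $F_n$ above the noise.

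**Theorem 5.1** *Let $W\ge W_0$, and let $m$ be an integer with $L^2\le m\le W$. There are a nonsingular diagonal $A\in\mathbb R^{m\times m}$ and an $f^{\rm exact}$, satisfying (1.3) with $\eta=1$, such that with probability at least $1-C/L^2$,*
$$\nu_k\ge\frac{L^2}{4\pi^2}-CL\log L\qquad\text{for all }k\ge\frac{L^2}{4\pi^2}.$$

*Proof* Put $q=\lfloor(L-11\log L)^2/(4\pi^2)\rfloor$, $\tau(x)=\pi\sqrt{2x}$ and $z_j=\exp\tau(j)$. Define
$$b(\lambda)=\prod_{j=1}^{2q}\frac{\lambda-z_j}{\lambda+z_j},\qquad\bar F=c\,\frac{1-b}{1+b},\qquad c=\frac{W-q}{z_1+\dots+z_{2q}}.$$
Since $z_{2q}\le WL^{-11}$, we have $c\ge L^8$.

The function $\bar F$ is odd, has degree $2q$, vanishes at $0$ and $\infty$, and maps the right half-plane into itself. Its poles are therefore imaginary and simple, with positive residues. Thus
$$\bar F(\lambda)=\sum_{j=1}^q\frac{c_j\lambda}{\lambda^2+\sigma_j^2},\qquad c_j,\sigma_j>0,\qquad\sum_jc_j=c\sum_jz_j=W-q.$$

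Set $w_j=\lceil c_j\rceil$ for $j<q$, and $w_q=W-\sum_{j<q}w_j$. Then $w_j\ge\max(c_j,1)$, $\sum(w_j-c_j)=q$ and $\sum\lfloor w_j\rfloor\ge m\ge q$. Choose integers $1\le m_j\le w_j$ with sum $m$. Let $A$ have diagonal blocks $\sigma_jI_{m_j}$, and let the $j$th block of $Af^{\rm exact}$ have squared norm $w_j-m_j$. The squared norms of the blocks of $g$ are independent, with means $w_j$ and variances at most $4w_j$. Hence $\mathbb E\|g\|^2=W$ and
$$0\le\mathbb EJ_n-\lambda\bar F\le q,\qquad\operatorname{Var}J_n\le4\,\mathbb EJ_n.\tag{5.1}$$

Consider the points $\lambda_l=\exp u_l$ with $u_l=\tau(l+\frac12)$, $1\le l<2q$. The sign of $b(\lambda_l)$ is $(-1)^l$. Also $|b(\lambda_l)|\le1/2$, because $u_l-\tau(l)<1$. With $G_0(u)=\log\coth(|u|/2)$, whose integral is $\pi^2/2$, we have
$$-\log|b(\lambda_l)|=\sum_{j=1}^{2q}G_0(u_l-\tau(j)).$$
The terms $j=l,l+1$ are each at most $\log L+C$, since $|u_l-\tau(j)|\ge1/L$. By monotonicity on either side of $l+\frac12$, the other terms sum to at most
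$$\int_0^\infty G_0(u_l-\tau(x))\,dx=\frac1{\pi^2}\int_0^\infty G_0(u_l-\tau)\,\tau\,d\tau\le\frac{u_l}2+C.$$
Therefore
$$\lambda_l|\bar F(\lambda_l)-c|\ge c\lambda_l|b(\lambda_l)|\ge\frac{c\sqrt{\lambda_l}}{CL^2}\ge2q.$$

Since $\bar F(\lambda_l)\le3c$, (5.1) bounds the variance of $J_n(\lambda_l)$ by $16c\lambda_l$. By Chebyshev's inequality, $F_n(\lambda_l)-c$ has the sign of $\bar F(\lambda_l)-c$ except with probability $CL^4/c\le CL^{-4}$.

So with probability at least $1-CL^{-2}$, we have $F_n(\lambda_l)>c$ for all odd $l$ and $F_n(\lambda_l)<c$ for all even $l$. Then $F_n$ has at least $q-1$ local minimizers. As $A$ has $q$ distinct singular values, $F_k=F_n$ for all $k\ge q$. □

This completes the proof of (1.4). When $m=W$ the construction has $f^{\rm exact}=0$, so noise alone can create $(1-o(1))\log^2m/(4\pi^2)$ convex fixed-points.

The same function shows that randomness is essential in Theorem 4.3. For any $q$, the $q\times q$ problem with $F_n=\bar F$ (and any $c>0$) has $q-1$ convex fixed-points. It keeps them all under an error that is a positive multiple of the exact data, whatever its size.

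## 6 Conclusions

The existence theorem behind GKB-FP can be supplemented by uniqueness, on the basis of the condition number alone, only when $\operatorname{cond}(A)\le2+\sqrt5$. Beyond that value, (3.3) and (3.5) give the exact limits on the number and depth of the convex fixed-points. Under Gaussian white noise the largest expected number is asymptotic to $\log^2W/(4\pi^2)$ when $m\ge\log^2W$, and the upper bound holds for every projected problem as well as for the full one.

The extremal problems are built for the purpose, and no smoothness condition is imposed on their exact solutions. The constant in the remainder of (1.4) has not been computed, so that result gives a growth law and not a numerical bound at a particular noise level. We have not treated general-form regularization, or the functions $\sqrt\mu\,\phi$ with $\mu\ne1$ that the fixed-point method uses when its default choice fails.
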